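\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}{Corollary}
\renewcommand{\thecor}{\Roman{cor}}
\newtheorem*{mainthm}{Main Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\C}{\mathcal C}
\newcommand{\bbA}{\mathbb A}
\newcommand{\B}{\mathrm B}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\Reach}{Reach}
\DeclareMathOperator{\Boost}{Boost}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\KL}{KL}

\title{Which Robustness Guarantees Can Be Boosted?\\
A Characterization Across Radii and Perturbation Types}
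\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner can guarantee several robust accuracies at once, at different radii or against different kinds of perturbation. We determine exactly which such guarantees can be boosted to strongly robust learning, for arbitrary perturbation sets. For binary labels and norm balls we determine \emph{all} implications between guarantees, and realize each of them by an oracle-efficient algorithm. It follows that in every binary learning problem, all trade-offs between robustness requirements are pairwise, and a single critical radius determines every achievable accuracy-versus-radius curve. With more labels, boosting can stall at any accuracy up to $1/2$. We find the exact stalling point for curves supported below twice the target radius, and we characterize the functions that arise as optimal robust accuracy versus radius. Finally, we boost barely robust learners in the agnostic setting, to robust risk $\OPT+\eps$.
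\end{abstract}

\noindent\textbf{Keywords:} Adversarially Robust Learning, Boosting, Accuracy--Robustness Trade-offs

\section{Introduction}

A perturbation set $\U:\X\to2^\X$ lists the inputs that an adversary may substitute for $x$ at test time. The \emph{robust accuracy} of a predictor $h$ on a distribution $D$ is
\[
\acc_\U(h;D)\triangleq\Pr_{(x,y)\sim D}\left[\forall z\in\U(x):h(z)=y\right],
\]
and its \emph{robust risk} is $1-\acc_\U(h;D)$. A \emph{strongly robust} learner makes the robust risk arbitrarily small.

Two routes to strongly robust learning are known. Robust accuracy above $1/2$ can be boosted by majority votes \citep{MHS19,AAK21}. \citet*{BMSZ22} showed that a \emph{barely robust} learner also suffices. Such a learner is almost always correct on natural examples, and is robust at \emph{twice} the target radius on a small fraction of them.

These are two points in a large space of guarantees. A training method has a whole curve of accuracies, one for each radius, and a different curve for each norm. Suppose it guarantees $70\%$ at radius $\gamma/2$ and $31\%$ at radius $3\gamma/2$. Or suppose it guarantees $60\%$ against an $\ell_1$ adversary and $41\%$ against an $\ell_\infty$ adversary. The known results use only the first number in each case. We study the general question:
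\begin{center}
\emph{Given a learner with some robust accuracies, which other robust accuracies can be obtained from it?}
\end{center}

\subsection{Main Contributions}

A \emph{task} is a family of subsets of $\X\times\Y$. A distribution is \emph{admissible} if it is concentrated on one member of the family. The robustly realizable setting of \citet{BMSZ22}, for a class $\C$, is the task with members $\{(x,y):c\equiv y\text{ on }\U(x)\}$, $c\in\C$.

A \emph{guarantee} is a finite list $\ba=((\U_1,a_1),\dots,(\U_k,a_k))$ of perturbation sets and numbers in $[0,1]$. A randomized learner $\bbA$ with sample size $m$ \emph{achieves $\ba$ up to $\xi$} if
\[
\E_{S\sim D^m,\,\bbA}\ \acc_{\U_i}(\bbA(S);D)\ge a_i-\xi
\qquad\text{for every $i$ and every admissible $D$.}
\]
The guarantee is \emph{achievable} if this is possible for every $\xi>0$. Strongly robust learning is the guarantee $(\U,1)$. The learner is randomized, but the predictor it returns is deterministic and known to the adversary.

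Our answer rests on the following invariant, which involves only two-point distributions.

\begin{defn}[Reach]\label{def:reach}
Fix labels $y\ne y'$. A pair $(x,x')\in\X^2$ belongs to $\Reach(\ba)$ if there is a distribution $D$ on $\{(x,y),(x',y')\}$ such that no random predictor $h$, even one chosen with knowledge of $D$, satisfies $\E\acc_{\U_i}(h;D)\ge a_i$ for all $i$.
\end{defn}

Write $\U\bowtie\V=\{(x,x'):\U(x)\cap\V(x')\neq\emptyset\}$. A guarantee is \emph{commuting} if $\U_i\bowtie\U_j=\U_j\bowtie\U_i$ for all $i,j$. Every guarantee with a single perturbation set is commuting. So is every guarantee in a vector space with $\U_i(x)=x+K_i$ and $K_i=-K_i$, which covers balls of any radii in any norms. In this last case, Lemma~\ref{lem:formula} shows that
\begin{equation}\label{eq:minkowski}
(x,x')\in\Reach(\ba)\iff x-x'\in\bigcup_{i,j\,:\,a_i+a_j>1}(K_i+K_j).
\end{equation}
Here and below, $i=j$ is allowed.

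\begin{mainthm}[Theorems~\ref{thm:boost} and~\ref{thm:necessity}]
Let $\ba$ be any guarantee. Let $\bb$ be strongly robust learning or, for binary labels, any commuting guarantee. Then $\ba$ can always be boosted to $\bb$ if and only if
\[
\Reach(\bb)\subseteq\Reach(\ba).
\]
When the inclusion holds, $O_{\ba}(\log(1/\eps))$ black-box calls to a learner for $\ba$ achieve $\bb$ up to $\eps$. When it fails, there is a task on which $\ba$ is achievable and $\bb$ is not achievable by any learner.
\end{mainthm}

For norm balls the counterexample lives in $\X$ itself. For abstract perturbation sets it uses disjoint copies of $\X$. The proof also describes what is achievable on each \emph{individual} task.

\begin{cor}[Trade-offs are pairwise]\label{cor:pairwise}
Fix any binary task in a real vector space, and symmetric convex sets $K_1,\dots,K_k$. Accuracies $a_1,\dots,a_k$ against these sets are simultaneously achievable if and only if the task is strongly robustly learnable against $\frac12(K_i+K_j)$ whenever $a_i+a_j>1$.
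\end{cor}

The achievable region is therefore always a polytope $\{a\in[0,1]^k:a_i+a_j\le1\text{ for all }ij\in E\}$, for some graph $E$ with loops. In particular, only finitely many Pareto frontiers are possible for $k$ adversaries, whatever the concept class.

In a normed space, let $\B_r$ be the closed ball of radius $r$. A \emph{curve} is a nonincreasing function $a:[0,\infty)\to[0,1]$. It is achievable if every finite list of requirements $(\B_r,a(r))$ is achievable.

\begin{cor}[Reflection law]\label{cor:reflection}
Every binary task in a normed space has a critical radius $\gamma^*\in[0,\infty]$ such that a continuous curve $a$ is achievable if and only if
\[
a(\gamma^*-\rho)+a(\gamma^*+\rho)\le1\qquad\text{for all }0\le\rho\le\gamma^*.
\]
There is no constraint when $\gamma^*=\infty$.
\end{cor}

\paragraph{The landscape for two labels.}
Identify a reach with its set of differences in \eqref{eq:minkowski}. Strong robustness at radius $\gamma$ has reach $\B_{2\gamma}$. So does perfect natural accuracy together with accuracy $\beta\in(0,1/2]$ at radius $2\gamma$. This is the equivalence of \citet{BMSZ22}, in expectation. If radius $2\gamma$ is replaced by $\gamma$, the reach drops to $\B_\gamma$, which is their separation.

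The examples above are settled in the same way. The first can be boosted to $100\%$ at radius $\gamma$, and in general at no larger radius. The second can be boosted to $100\%$ against the Minkowski average of the two balls. If $31\%$ is lowered to $30\%$, then the first example gives nothing beyond radius $\gamma/2$ except the trivial $50\%$.

\paragraph{The landscape for many labels.}
With three or more labels, partial boosting is possible. Consider a curve $a$, a target radius $\gamma>0$, and the quantity
\begin{equation}\label{eq:lambda}
\Lambda_\gamma(a)\triangleq\max\left\{\frac1{|\Y|},\ \sup_{0\le\rho\le\gamma}\frac{a(\gamma+\rho)}{a(\gamma+\rho)+1-a(\gamma-\rho)}\right\},\qquad 0/0\triangleq0.
\end{equation}
If $\Lambda_\gamma(a)>1/2$, the accuracy at radius $\gamma$ can be boosted to $1$. Otherwise it can be boosted to $\Lambda_\gamma(a)$, and this is optimal whenever $a(2\gamma)=0$ (Theorem~\ref{thm:curve}).

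Halving the radius has a further effect: it rounds accuracy up to the next reciprocal of an integer. For example, $38\%$ at radius $r$ yields $50\%$ at radius $r/2$, although it may yield no improvement at any radius above $r/2$. This rule and the jump at $1/2$ are the \emph{only} nontrivial constraints on optimal robust accuracy as a function of the radius (Theorem~\ref{thm:profile}).

\paragraph{The agnostic setting.}
\citet{BMSZ22} asked for a formulation of robustness boosting without realizability. Theorem~\ref{thm:agnostic} gives one for binary labels, with oracle-efficient reductions to and from learning with robust risk $\OPT+\eps$.

\subsection{Related Work}

The closest work is that of \citet{BMSZ22}. Lemma~\ref{lem:expand} generalizes their expansion of a predictor on one label, and Lemma~\ref{lem:cascade} is a randomized form of their cascade. \citet{AAK21} and \citet{ZZC22} boost weighted votes against one perturbation set. \citet{Tra22} relates detection at radius $2\gamma$ to classification at radius $\gamma$.

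Strongly robust learnability was characterized by \citet{MHS22}. Its optimal sample complexity for VC classes was found by \citet{Mon26} and \citet{HS26}. These results concern one perturbation set at a time. Trade-offs between radii and between norms have been exhibited on particular distributions \citep{TSE19,TB19}. We classify them in the distribution-free setting.

For losses that depend only on the predicted and true labels, \citet{BBC24} proved that a binary guarantee is either attainable by tossing a coin or fully boostable. Definition~\ref{def:reach} is modeled on their coin attainability, and Lemma~\ref{lem:scores} uses their idea of scalarizing a vector guarantee. A robustness guarantee typically beats the coin on some pairs of points and not on others, so their dichotomy is replaced here by an ordering of guarantees. In non-robust multiclass learning, boosting stalls only at the accuracies $1/2,1/3,\dots$ \citep{BDMM23,BBC24}. Theorem~\ref{thm:profile} shows that robust boosting can stall anywhere in between.

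Several of our tools are borrowed. Algorithm~1 is the smooth booster of \citet{BHK09}, applied to a general score. Viewing robust accuracy through pairs of conflicting examples follows \citet{BCM19}. The rounding in Theorem~\ref{thm:agnostic} adapts that of \citet{Hol05}, and the resulting bound has the same form as the non-robust bound of \citet{Fel10}. \citet{HS26} also tune a single threshold to control agnostic robust risk.

Section~\ref{sec:multi} draws on graph theory. The ratio in \eqref{eq:lambda} and its jump at $1/2$ parallel the formula for the ultimate categorical independence ratio \citep{BNR96,Tot14}. Our hard tasks use circular cliques \citep{Vin88} and the circle argument of \citet{Kat72}. The random priorities in Lemma~\ref{lem:halving} are the device by which \citet{KPS05} compare fractional and local chromatic numbers.

\section{Preliminaries}

The label space $\Y$ is finite or countable, with $|\Y|\ge2$. Binary labels are $\pm1$. We assume measurability throughout; the tasks in our lower bounds are countable. The notation $\tilde O$ hides logarithmic factors.

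For an example $e=(x,y)$, let $\chi_\U(h,e)=1$ if $h\equiv y$ on $\U(x)$, and $\chi_\U(h,e)=0$ otherwise. In the first case we say that $h$ is \emph{$\U$-correct} on $e$. We use two elementary facts.
\begin{itemize}
\item[(F1)] If $y\ne y'$ and $(x,x')\in\U\bowtie\V$, then $\chi_\U(h,(x,y))+\chi_\V(h,(x',y'))\le1$ for every $h$.
\item[(F2)] Consider any collection of requirements ``be $\U$-correct on $(x,y)$'', with $\U$, $x$ and $y$ all varying. If sets $\U(x)$ carrying different labels are disjoint, then one predictor meets all of the requirements.
\end{itemize}

For a relation $R\subseteq\X^2$, a set $W\subseteq\X\times\Y$ is \emph{$R$-free} if it contains no two examples $(x,y),(x',y')$ with $y\ne y'$ and $(x,x')\in R$. By (F2), if $W$ is $(\U\bowtie\U)$-free, then some predictor is $\U$-correct on all of $W$. We call this \emph{decoding} $W$. In a normed space, $(x,x')\in\B_r\bowtie\B_{r'}$ if and only if $\|x-x'\|\le r+r'$.

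\begin{defn}[Resolvable relation]
A relation $R$ is \emph{resolvable} on a task if, for every $\eps>0$, some algorithm maps a finite sample of fixed size to an $R$-free set $W$ with $\E D(W)\ge1-\eps$ for every admissible $D$.
\end{defn}

Subsets of resolvable relations are resolvable. Finite unions are resolvable too, because we can intersect the corresponding sets $W$.

\section{Boosting a Guarantee to Any Guarantee Within Its Reach}

\begin{thm}\label{thm:boost}
Let $\ba$ be any guarantee with $k$ perturbation sets. There are $\Delta>0$ and $J\le2^{k^2}$, depending only on $\ba$, with the following property. Suppose that $\Reach(\bb)\subseteq\Reach(\ba)$, where either $\bb=(\U,1)$, or the labels are binary and $\bb$ is commuting. If $\bbA$ achieves $\ba$ up to $\Delta/4$ with $m$ samples, then Algorithm~2 achieves $\bb$ up to $\eps$ using
\[
O\left(\frac{J}{\Delta^2}\log\frac{2J}{\eps}\right)\text{ calls to }\bbA
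\qquad\text{and}\qquad
\tilde O\left(\frac{Jm}{\Delta^2\eps}\right)\text{ samples.}
\]
If $\ba$ is commuting, one can take $J\le k^2$ and let $\Delta$ be the smallest positive value of $a_i+a_j-1$. If $\Reach(\ba)$ is empty, no calls or samples are needed.
\end{thm}

\paragraph{High-level strategy.}
We first learn a set of labeled examples, and only then build a predictor. Each pair in $\Reach(\ba)$ gives a linear inequality that every predictor obeys on that pair, but that $\bbA$ violates on average on every admissible distribution. Boosting turns this average violation into a violation at almost every single example. The examples where it occurs form a $\Reach(\ba)$-free set of mass close to one. A single random threshold then divides the space around these examples in the proportions that $\bb$ asks for.

\medskip
We begin with the last step.

\begin{lem}\label{lem:expand}
Let the labels be binary, let $\bb=((\V_i,b_i))_i$, and let $R=\bigcup_{b_i+b_j>1}\V_i\bowtie\V_j$. If $W$ is $R$-free, there is a random predictor that is $\V_i$-correct on $e$ with probability at least $b_i$, for every $i$ and every $e\in W$.
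\end{lem}

\begin{proof}
Draw $\theta$ uniformly from $(0,1)$. Predict $+1$ on
\[
\bigcup\left\{\V_i(x):(x,+1)\in W,\ b_i>\theta\right\}
\]
and $-1$ elsewhere. The predictor is $\V_i$-correct on every positive example in $W$ when $\theta<b_i$.

Now let $(x',-1)\in W$, and suppose that $\theta>1-b_j$, an event of probability $b_j$. If a point of $\V_j(x')$ were labeled $+1$, it would lie in $\V_i(x)$ for some $(x,+1)\in W$ with $b_i>\theta>1-b_j$. Then $(x,x')\in R$, a contradiction.
\end{proof}

\begin{lem}\label{lem:formula}
If $\ba$ is commuting, then $\Reach(\ba)=\bigcup_{a_i+a_j>1}\U_i\bowtie\U_j$.
\end{lem}

\begin{proof}
In Definition~\ref{def:reach} a predictor gains nothing from a third label, so we may assume binary labels. Suppose that $(x,x')\in\U_i\bowtie\U_j=\U_j\bowtie\U_i$ and $a_i+a_j>1$. Two applications of (F1) give $\acc_{\U_i}(h;D)+\acc_{\U_j}(h;D)\le1$ for every $h$, where $D$ is uniform on the two examples. Hence $(x,x')\in\Reach(\ba)$.

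If $(x,x')$ is outside the union, apply Lemma~\ref{lem:expand} to $W=\{(x,+1),(x',-1)\}$. The resulting predictor meets $\ba$ on every distribution over $W$.
\end{proof}

In particular, $\Reach((\U,1))=\U\bowtie\U$. The next lemma supplies the linear inequalities. Write $\chi(h,e)=(\chi_{\U_i}(h,e))_{i\le k}$.

\begin{lem}\label{lem:scores}
There are $\Delta$ and $J$ as in Theorem~\ref{thm:boost}, and affine maps $\phi_1,\dots,\phi_J:[0,1]^k\to[-1,1]$ with nonnegative linear coefficients, such that:
\begin{enumerate}
\item[(i)] $\phi_j(a_1,\dots,a_k)\ge\Delta$ for every $j$.
\item[(ii)] For every $(x,x')\in\Reach(\ba)$ there are $j$ and $p\in[0,1]$ such that, for all $h$ and all $y\ne y'$,
\[
p\,\phi_j\big(\chi(h,(x,y))\big)+(1-p)\,\phi_j\big(\chi(h,(x',y'))\big)\le0.
\]
\end{enumerate}
\end{lem}

\begin{proof}
If $\ba$ is commuting, use the maps $v\mapsto v_i+v_j-1$ for $a_i+a_j>1$, with $p=1/2$. Property (ii) follows from Lemma~\ref{lem:formula} and (F1).

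In general, call $G=\{(i,j):(x,x')\in\U_i\bowtie\U_j\}$ the \emph{pattern} of $(x,x')$, and let
\[
F_G=\left\{(v,v')\in\{0,1\}^k\times\{0,1\}^k:v_iv'_j=0\text{ for all }(i,j)\in G\right\}.
\]
By (F1), the correctness vectors of any predictor on the two examples form an element of $F_G$. By (F2), each element of $F_G$ is dominated coordinatewise by the correctness vectors of some predictor. Hence $(x,x')\in\Reach(\ba)$ if and only if, for some $p$, the polytope
\[
F_{G,p}=\operatorname{conv}\{pv+(1-p)v':(v,v')\in F_G\}
\]
is disjoint from the orthant $a+\mathbb R^k_{\ge0}$, where $a=(a_1,\dots,a_k)$.

For each pattern that occurs in $\Reach(\ba)$, fix such a $p$ and strictly separate the two sets. The separating vector $w$ is nonnegative, because $w\cdot v$ is bounded below on the orthant. After normalizing $\|w\|_1=1$, we have
\[
0\le\tau\triangleq\max_{v\in F_{G,p}}w\cdot v<w\cdot a\le1.
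\]
Use $\phi(v)=w\cdot v-\tau$ for this pattern. There are at most $2^{k^2}$ patterns, and we let $\Delta$ be the smallest of the gaps $w\cdot a-\tau$.
\end{proof}

A \emph{score} is a function $u(h,e)\in[-1,1]$ of a learner's output and an example. We write $u(h,D)=\E_{e\sim D}u(h,e)$. A learner $\bbA$ with sample size $m$ has \emph{edge} $\Delta$ on $D$ if $\E u(\bbA(S),D)\ge\Delta$ for $S\sim D^m$. A distribution on the $n$ entries of a sample is \emph{$\kappa$-smooth} if every entry has weight at most $1/(\kappa n)$.

\begin{framed}
\noindent\textbf{Algorithm 1: ScoreBoost.}\\
\textbf{Input:} sample $S=(e_1,\dots,e_n)$, learner $\bbA$, score $u$, parameters $\kappa,\Delta\in(0,1]$ and $T$.
\begin{enumerate}
\item Let $P_1$ be uniform on $S$.
\item For $t=1,\dots,T$, run $\bbA$ on $m$ independent draws from $P_t$ to obtain $h_t$. Let $\tilde P_{t+1}(i)\propto P_t(i)\exp(-\Delta u(h_t,e_i)/2)$. Let $P_{t+1}$ minimize $\KL(\,\cdot\,\|\tilde P_{t+1})$ over $\kappa$-smooth distributions.
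\end{enumerate}
\textbf{Output:} $h_1,\dots,h_T$ and the function $s(e)=\frac1T\sum_tu(h_t,e)$ on $\X\times\Y$.
\end{framed}

The next two lemmas are standard in substance. They are proved in Appendix~\ref{app:aux}.

\begin{lem}\label{lem:smooth}
Suppose that $\bbA$ has edge $\Delta$ on every $\kappa$-smooth distribution on $S$, and that $T\ge32\Delta^{-2}\ln\frac1{\kappa\delta}$. Then with probability at least $1-\delta$, we have $\E_Ps>0$ for every $\kappa$-smooth $P$.
\end{lem}

\begin{lem}\label{lem:engine}
Suppose that $\bbA$ has edge $\Delta$ on every admissible distribution. With $\kappa=\eps/12$, $T=O(\Delta^{-2}\log\frac2\eps)$ and $n=\tilde O(mT/\eps)$, Algorithm~1 satisfies $\E D(\{e:s(e)>0\})\ge1-\eps$ for every admissible $D$.
\end{lem}

\begin{framed}
\noindent\textbf{Algorithm 2: ReachBoost.}\\
\textbf{Input:} sample $S$, learner $\bbA$ for $\ba$, target guarantee $\bb$, error $\eps$.
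\begin{enumerate}
\item For $j=1,\dots,J$, run Algorithm~1 with the score $\phi_j(\chi(h,e))$ to obtain $s_j$. Use the parameters of Lemma~\ref{lem:engine} for edge $\Delta/2$ and error $\eps/J$.
\item Let $W=\{e\in\X\times\Y:s_j(e)>0\text{ for all }j\}$.
\end{enumerate}
\textbf{Output:} the decoding of $W$ if $\bb=(\U,1)$, and otherwise the predictor of Lemma~\ref{lem:expand}.
\end{framed}

\begin{proof}[Proof of Theorem~\ref{thm:boost}]
The linear coefficients of $\phi_j$ are nonnegative and sum to at most $2$. Since $\bbA$ achieves $\ba$ up to $\Delta/4$, it has edge $\phi_j(a)-\Delta/2\ge\Delta/2$ for the $j$th score on every admissible distribution. Lemma~\ref{lem:engine} and a union bound give $\E D(W)\ge1-\eps$, with the stated numbers of calls and samples.

Let $e=(x,y)$ and $e'=(x',y')$, where $y\ne y'$ and $(x,x')\in\Reach(\ba)$. Take $j$ and $p$ from Lemma~\ref{lem:scores}(ii), and average that inequality over the predictors of the $j$th run. This gives
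\[
p\,s_j(e)+(1-p)\,s_j(e')\le0,
\]
so $e$ and $e'$ are not both in $W$. Thus $W$ is $\Reach(\ba)$-free, and therefore $\Reach(\bb)$-free.

If $\bb=(\U,1)$, decoding gives robust accuracy at least $D(W)$. In the other case, Lemmas~\ref{lem:formula} and~\ref{lem:expand} give expected accuracy at least $b_i\E D(W)\ge b_i-\eps$ against the $i$th perturbation set of $\bb$.
\end{proof}

The two halves of this proof establish the following statements on every task.
\begin{itemize}
\item[(R1)] If a guarantee $\ba$ is achievable, then $\Reach(\ba)$ is resolvable.
\item[(R2)] If the labels are binary, $\bb$ is commuting and $\Reach(\bb)$ is resolvable, then $\bb$ is achievable.
\end{itemize}

\begin{proof}[Proof of Corollary~\ref{cor:pairwise}]
By (R1) and (R2), the guarantee is achievable if and only if its reach is resolvable. By \eqref{eq:minkowski} and closure under subsets and finite unions, this holds if and only if the relation $x-x'\in K_i+K_j$ is resolvable whenever $a_i+a_j>1$. The set $M=\frac12(K_i+K_j)$ is symmetric and convex, so $M+M=K_i+K_j$. That relation is therefore the reach of strong robustness against $M$. Apply (R1) and (R2) once more.
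\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reflection}]
Let $\Gamma$ be the set of radii at which the task is strongly robustly learnable. Let $\gamma^*=\sup\Gamma$, with $\sup\emptyset=0$, so that $[0,\gamma^*)\subseteq\Gamma\subseteq[0,\gamma^*]$. By Corollary~\ref{cor:pairwise}, the curve is achievable if and only if
\[
H\triangleq\{(r+r')/2:a(r)+a(r')>1\}\subseteq\Gamma.
\]
By continuity $H$ has no largest element, so this is equivalent to $H\subseteq[0,\gamma^*)$. By monotonicity, the latter holds exactly when $a(r)+a(r')\le1$ for all $r+r'=2\gamma^*$.
\end{proof}

\subsection{Boosting Robustness Without Realizability}

In this subsection the labels are binary and $D$ is arbitrary. Fix $\C$ and $\U$, and let $\OPT(D)=\inf_{c\in\C}(1-\acc_\U(c;D))$. Fix perturbation sets $\V,\V'$ with $\V\bowtie\V'=\U\bowtie\U$. One example is the pair of \citet{BMSZ22}, namely $\V(x)=\{x':\U(x)\cap\U(x')\neq\emptyset\}$ and $\V'(x)=\{x\}$. Others are $\V=\V'=\U$, and $(\V,\V')=(\B_{\gamma+\rho},\B_{\gamma-\rho})$ for $\U=\B_\gamma$.

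\begin{defn}[Agnostic barely robust learner]
Let $0<\eta<1/2$ and $\Delta>0$. An \emph{$(\eta,\Delta)$-learner} outputs a predictor $h$ and a label $\sigma$. On every $D$ with $\OPT(D)\le\eta$, it has edge $\Delta$ for the score
\[
u((h,\sigma),(x,y))=
\begin{cases}
2\chi_{\V}(h,(x,y))-1&\text{if }y=\sigma,\\
2\chi_{\V'}(h,(x,y))-1&\text{if }y\ne\sigma.
\end{cases}
\]
\end{defn}

Such a learner only has to beat a coin, and it may choose the label on which it faces $\V$. Choosing $\sigma$ uniformly shows that $\E[\acc_\V+\acc_{\V'}]\ge1+\Delta$ is sufficient.

\begin{thm}\label{thm:agnostic}
Given an $(\eta,\Delta)$-learner with sample size $m$, one can attain expected robust risk at most $\OPT(D)/(2\eta)+\eps$ against $\U$ on every $D$. This takes $\tilde O(1/(\eps\Delta^2))$ calls and $\tilde O(m/(\eps^2\Delta^2))$ samples.

Conversely, if $\eta+\eps<1/2$, one call to a learner with expected robust risk at most $\OPT(D)+\eps$ yields an $(\eta,1-2\eta-2\eps)$-learner.
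\end{thm}

For $\eps\le1/4$ and $\eta=1/2-\eps$, the first bound is at most $\OPT(D)+5\eps$.

\begin{proof}
Let $N=\lceil2/\eps\rceil$ and $T=\lceil32\Delta^{-2}\ln(4N/\eps)\rceil$. Draw $S\sim D^n$, and run Algorithm~1 for each $\kappa\in\{1/N,2/N,\dots,1\}$. For each run, form the candidate sets
\[
W_\theta=\{(x,y):s(x,y)>y\theta\},\qquad T\theta\in\{-T-\tfrac12,-T+\tfrac12,\dots,T+\tfrac12\}.
\]
The relation $\U\bowtie\U=\V\bowtie\V'$ is symmetric. For any $(x,x')$ in it, (F1) therefore gives $s(x,+1)+s(x',-1)\le0$. So every $W_\theta$ is $(\U\bowtie\U)$-free. We decode the candidate that misses the fewest entries of $S$.

\emph{Error on the sample.}
Fix $c\in\C$, and let $\hat r$ be its empirical robust risk. The two extreme thresholds give the set of all positive examples and the set of all negative examples. Hence, if $\hat r>\eta$, some candidate misses at most a $1/2<\hat r/(2\eta)$ fraction of $S$.

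Otherwise, consider a run with $\hat r/\eta\le\kappa\le\hat r/\eta+1/N$. On every $\kappa$-smooth distribution, $c$ has robust risk at most $\hat r/\kappa\le\eta$. By Lemma~\ref{lem:smooth}, with probability at least $1-\eps/4$ we have $\E_Ps>0$ for all $\kappa$-smooth $P$.

On this event, let $P$ minimize $\E_Ps$, and let $\tau$ be the largest value of $s$ on its support. Then $\tau>0$. By minimality, every entry with $s<\tau$ has weight exactly $1/(\kappa n)$. Draw $\theta$ uniformly from $(-\tau,\tau)$. An entry with $s\ge\tau$ always lies in $W_\theta$, and an entry with $s<\tau$ is missed with probability at most $(\tau-s)/(2\tau)$. The expected fraction missed is thus at most
\[
\kappa\,\E_P\frac{\tau-s}{2\tau}<\frac\kappa2\le\frac{\hat r}{2\eta}+\frac\eps4.
\]
Since $Ts$ is integer valued, $W_\theta$ is almost surely one of the candidates. Take expectations over $S$, and then the infimum over $c$. The chosen candidate misses an expected fraction at most $\OPT(D)/(2\eta)+\eps/2$ of $S$.

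\emph{Generalization.}
Fix the internal randomness of all calls to the learner. A candidate is then specified by a run, a threshold, and the $mT$ indices of the entries passed to the learner. There are at most $M=N(2T+2)n^{mT}$ specifications. For each fixed specification, the resulting set is independent of the remaining entries. By Hoeffding's lemma and the sub-Gaussian maximal inequality, the largest excess of empirical mass over true mass has expectation at most
\[
\frac{mT}n+\sqrt{\frac{\ln M}{2n}}.
\]
This is at most $\eps/2$ for some $n=\tilde O(mT/\eps^2)$.

\emph{The converse.}
Let $W$ be the set of examples on which the given learner's output is $\U$-correct. By (F1), $W$ is $(\V\bowtie\V')$-free. By (F2), some $h$ is $\V$-correct on the positive examples of $W$ and $\V'$-correct on the negative ones. Then $u((h,+1),D)\ge2D(W)-1$, whose expectation is at least $1-2\eta-2\eps$ when $\OPT(D)\le\eta$.
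\end{proof}

\section{The Necessity of the Reach Condition}

A single pair in $\Reach(\bb)\setminus\Reach(\ba)$ rules out every conversion, whether or not it is black-box. Extend each perturbation set to $\X\times\mathbb N$ by $\U(x,\ell)=\U(x)\times\{\ell\}$.

\begin{thm}\label{thm:necessity}
Let $\ba$ and $\bb$ be arbitrary guarantees with $\Reach(\bb)\not\subseteq\Reach(\ba)$. There is a task on $\X\times\mathbb N$, using two labels, on which $\ba$ is achievable and $\bb$ is not. If $\X$ is a nonzero normed space and every perturbation set has the form $x+K$ with $K$ bounded, the task can be taken on $\X$.
\end{thm}

As in Theorem~8 of \citet{BMSZ22}, we take infinitely many copies of a pair and hide one bit in each.

\begin{proof}
Fix $(x,x')\in\Reach(\bb)\setminus\Reach(\ba)$. Let $e_\ell^+=((x,\ell),+1)$ and $e^-_\ell=((x',\ell),-1)$. The task consists of the sets $\{e_\ell^{\sigma_\ell}:\ell\in\mathbb N\}$ for $\sigma\in\{+,-\}^{\mathbb N}$. In the normed case, use translates of the pair instead. Place them so far apart that perturbation sets from different copies are disjoint.

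\emph{The guarantee $\ba$ is achievable.}
Since $(x,x')\notin\Reach(\ba)$, for each $p$ there is a distribution $Q_p$ over predictors that meets $\ba$ when $(x,+1)$ has mass $p$ and $(x',-1)$ has mass $1-p$. The learner computes the fraction $\hat p$ of positive labels among its $m$ examples. It draws a predictor from $Q_{\hat p}$ and uses it on every copy. If $p$ is the true positive mass, its $i$th expected accuracy is at least $a_i-\E|\hat p-p|\ge a_i-1/(2\sqrt m)$.

\emph{The guarantee $\bb$ is not achievable.}
By (R1), it suffices to show that $\Reach(\bb)$ is not resolvable. A $\Reach(\bb)$-free set $W$ contains at most one of $e_\ell^+$ and $e_\ell^-$ for each $\ell$. Choose $\sigma$ uniformly, and let $D$ be uniform on $e_1^{\sigma_1},\dots,e_N^{\sigma_N}$. A given copy $\ell$ appears in a sample of size $m$ with probability at most $m/N$. Conditioned on its absence, $\sigma_\ell$ is uniform and independent of $W$. Hence $\E D(W)\le1/2+m/N$, and $N$ can be arbitrarily large.
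\end{proof}

When $\bb=(\B_\gamma,1)$ with $\gamma>0$, this task is exactly the robustly realizable task of a concept class. Let $c_\sigma$ equal $\sigma_\ell$ on the $\gamma$-ball around the $\ell$th chosen point, and let it take both values on every nonempty open set outside these balls. Then $c_\sigma$ is robust only at the chosen points.

\section{Boosting Below One Half with Many Labels}\label{sec:multi}

With two labels, accuracy $1/2$ is free and anything larger can be boosted to $1$. With more labels, we must also ask how far a guarantee can be boosted when it does not give strong learning.

All tasks in this section lie in normed spaces. The \emph{profile} of a task is
\[
A(r)\triangleq\sup\{\alpha:(\B_r,\alpha)\text{ is achievable}\},\qquad r>0.
\]
For a curve $a$, let $\Boost_\gamma(a)$ be the infimum of $A(\gamma)$ over all tasks with label space $\Y$ on which $a$ is achievable.

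\begin{thm}\label{thm:curve}
Let $\Lambda=\Lambda_\gamma(a)$ be as in \eqref{eq:lambda}.
\begin{enumerate}
\item If $\Lambda>1/2$, then $\Boost_\gamma(a)=1$.
\item If $\Lambda\le1/2$ and $a(2\gamma)=0$, then $\Boost_\gamma(a)=\Lambda$.
\item For every curve with $\Lambda\le1/2$, we have $\Lambda\le\Boost_\gamma(a)\le1/\lfloor1/\Lambda\rfloor$, where the right side is $0$ if $\Lambda=0$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:profile}
A function $A:(0,\infty)\to[0,1]$ is the profile of some task with label space $\Y$ if and only if:
\begin{enumerate}
\item[(i)] $A$ is nonincreasing and $A\ge1/|\Y|$;
\item[(ii)] $A$ takes no value in $(1/2,1)$;
\item[(iii)] $A(\gamma)\ge1/\lfloor1/A(2\gamma)\rfloor$ whenever $A(2\gamma)>0$.
\end{enumerate}
\end{thm}

The positive results come from two boosters, both of which work in every normed space. The negative results come from one family of tasks in $\ell_\infty$.

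\begin{lem}[Cascade]\label{lem:cascade}
Let $0\le\rho\le\gamma$. Suppose that accuracy $\alpha>0$ at radius $\gamma+\rho$ and accuracy $1-\alpha'$ at radius $\gamma-\rho$ are simultaneously achievable. Then $A(\gamma)\ge\alpha/(\alpha+\alpha')$.
\end{lem}

\begin{proof}
Say that $h$ \emph{wins} on $e$ if it is $\B_{\gamma+\rho}$-correct on $e$, and that it \emph{loses} on $e$ if it is not $\B_{\gamma-\rho}$-correct on $e$. It cannot do both. Fix $0<\lambda<\alpha/(\alpha+\alpha')$. Score a win by $1-\lambda$, a loss by $-\lambda$, and anything else by $0$. Since $(1-\lambda)\alpha>\lambda\alpha'$, some learner has a fixed positive edge on all admissible distributions.

Apply Lemma~\ref{lem:engine}. On a set $W$ of expected mass at least $1-\eps$, wins make up more than a $\lambda$ fraction of the wins and losses of $h_1,\dots,h_T$. Order these predictors uniformly at random. Keep $e\in W$ if the first predictor that wins or loses on $e$ wins. Each $e\in W$ is kept with probability greater than $\lambda$.

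Suppose that two kept examples have different labels and lie within distance $2\gamma$. By (F1), the earliest predictor that wins on either of them loses on the other. The other example is then not kept, a contradiction. So the kept set can be decoded at radius $\gamma$, and $A(\gamma)\ge\lambda(1-\eps)$. Take limits in $\eps$ and $\lambda$.
\end{proof}

\begin{lem}[Halving the radius]\label{lem:halving}
If $A(2\gamma)>1/(L+1)$ for an integer $L\ge1$, then $A(\gamma)\ge1/L$.
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:engine} with the score $\chi_{\B_{2\gamma}}(h,e)-1/(L+1)$, and let $W=\{e:s(e)>0\}$. For $(x,y)\in W$, define
\[
\mathcal L(x)=\{y':(x',y')\in W\text{ for some }x'\text{ with }\|x-x'\|\le2\gamma\}.
\]
This list contains $y$. Every label in it is predicted at $x$ by more than $T/(L+1)$ of the predictors $h_t$, so $|\mathcal L(x)|\le L$.

Give the labels independent uniform priorities in $(0,1)$. Keep $(x,y)\in W$ if $y$ has strictly the highest priority in $\mathcal L(x)$, which happens with probability at least $1/L$. If two kept examples lie within distance $2\gamma$, each label belongs to the other's list, so the labels are equal. Decoding the kept set gives $A(\gamma)\ge(1-\eps)/L$ for every $\eps>0$.
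\end{proof}

Lemma~\ref{lem:halving} shows that the upper bound in Theorem~\ref{thm:curve}(3) is attained by curves that are constant on $[0,2\gamma]$.

\paragraph{Ring tasks.}
Let $\beta=p/q\le1/2$, where $p$ and $q$ are positive integers. A \emph{$(\gamma,\beta)$-ring} is a copy of $\mathbb Z_q=\{0,\dots,q-1\}$ in which $v$ has label $1+\lfloor v/p\rfloor$. Two of its points are \emph{adjacent} if their cyclic distance is at least $p$. A ring uses the labels $1,\dots,\lceil1/\beta\rceil$, and adjacent points have different labels. An \emph{arc} is a set of $p$ cyclically consecutive points. It contains no adjacent pair, and a uniformly random arc contains each point with probability $\beta$.

Take a countable disjoint union of rings. For distinct points $v,v'$ in rings with scales $\gamma,\gamma'$, define
\[
d(v,v')=\begin{cases}
2\gamma&\text{if $v$ and $v'$ are adjacent points of one ring,}\\
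4\max\{\gamma,\gamma'\}&\text{otherwise.}
\end{cases}
\]
To check the triangle inequality, assume $\gamma\ge\gamma'$, so that $d(v,v')\le4\gamma$, and let $w$ be a third point. Either $d(v,w)\ge4\gamma$, or $w$ lies in the ring of $v$, in which case $d(v,w)$ and $d(w,v')$ are both at least $2\gamma$.

Embed this metric space isometrically in $\ell_\infty$ by $v\mapsto(d(v,w)-d(v_0,w))_w$, where $v_0$ is a base point. The members of the \emph{ring task} are the sets that contain exactly one labeled point from each ring.

\begin{lem}\label{lem:ring}
A ring task with infinitely many copies of a $(\gamma,\beta)$-ring has $A(\gamma)\le\beta$.
\end{lem}

\begin{proof}
By (F1), the set $I$ of points of such a ring on which a predictor is $\B_\gamma$-correct contains no adjacent pair. If $v\in I$, then $I\subseteq v+\{-(p-1),\dots,p-1\}$. For $1\le j\le p-1$, the points $v+j$ and $v+j-p$ are adjacent, because $q\ge2p$. At most one of them is in $I$, and so $|I|\le p$.

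Choose an independent uniform point in each of $N$ copies, and let $D$ be uniform on the chosen examples. If a copy is absent from the sample, its chosen point is uniform and independent of the learner's output. A learner with $m$ samples therefore has expected accuracy at most $p/q+m/N$. Let $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
If $\Lambda>1/2$, then $a(\gamma-\rho)+a(\gamma+\rho)>1$ for some $\rho$, and Theorem~\ref{thm:boost} applies. In all cases, Lemma~\ref{lem:cascade} and, for finite $\Y$, a random constant predictor give $\Boost_\gamma(a)\ge\Lambda$.

For the upper bounds, fix a positive rational $\beta=p/q\in[\Lambda,1/2]$, and assume that $a(2\gamma)=0$ or $p=1$. Take the task with infinitely many copies of the $(\gamma,\beta)$-ring. It uses at most $|\Y|$ labels. By Lemma~\ref{lem:ring}, it suffices to show that $a$ is achievable on this task; taking the infimum over the allowed $\beta$ then gives parts 2 and 3.

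Since $\beta\ge\Lambda$, we have
\begin{equation}\label{eq:odds}
a(\gamma)\le\beta
\qquad\text{and}\qquad
(1-\beta)\,a(2\gamma-r)\le\beta\,(1-a(r))\quad\text{for }0\le r\le\gamma.
\end{equation}
The learner ignores its data. It draws $\theta$ uniformly from $(0,\beta)$, and independently draws one uniform arc, which it uses in all copies. It imposes the following requirements.
\begin{itemize}
\item On a point of the arc, be correct at every radius $r<\gamma$, and at every $r\ge\gamma$ with $a(r)>\theta$.
\item On any other point, be correct at every radius $r<\gamma$ with $a(2\gamma-r)\le\theta$.
\end{itemize}

We verify the hypothesis of (F2). Take two points with different labels and required radii $r\ge r'$. Their distance is at least $2\gamma$, so we may assume that $r\ge\gamma$. The first point is then on the arc. If the second is off the arc, then $a(r)>\theta\ge a(2\gamma-r')$, and monotonicity gives $r+r'<2\gamma$. If the second is on the arc, the distance is $4\gamma$. In that case $p>1$, since the labels differ. Thus $a(2\gamma)=0$, and both radii are below $2\gamma$. In every case the two balls are disjoint.

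Now fix a point. At a radius $r\ge\gamma$ we have $a(r)\le\beta$, so the predictor is correct with probability at least $\beta\cdot a(r)/\beta=a(r)$. At a radius $r<\gamma$, it is correct with probability at least
\[
1-(1-\beta)\frac{a(2\gamma-r)}{\beta}\ge a(r),
\]
by \eqref{eq:odds}. Hence $a$ is achievable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
Every profile satisfies (i), using a random constant predictor when $\Y$ is finite. It satisfies (ii) by Theorem~\ref{thm:boost}, and (iii) by Lemma~\ref{lem:halving} with $L=\lfloor1/A(2\gamma)\rfloor$.

Conversely, let $A$ satisfy (i)--(iii). If $A\equiv1$, use a task with a single example. Otherwise, let $Z$ consist of the positive rationals and the discontinuities of $A$. This set is countable. Take infinitely many copies of a $(\gamma,\beta)$-ring for every $\gamma\in Z$ with $A(\gamma)\le1/2$ and every positive rational $\beta\in[A(\gamma),1/2]$. By (i), at most $|\Y|$ labels are used. Let $A'$ be the profile of this task, and fix $r>0$.

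\emph{We have $A'(r)\le A(r)$.}
By (ii), we may assume that $A(r)\le1/2$. Lemma~\ref{lem:ring} gives $A'(r)\le A(\gamma)$ for every $\gamma\in Z$ with $\gamma\le r$ and $A(\gamma)\le1/2$. If $r\in Z$, take $\gamma=r$. Otherwise $A$ is continuous at $r$, and we let $\gamma$ increase to $r$ through the rationals. By (ii), eventually $A(\gamma)\le1/2$, and the bound follows.

\emph{We have $A'(r)\ge A(r)$.}
Assume that $A(r)>0$, and let $L=\lfloor1/A(r)\rfloor$. Without using any data, keep points as follows.
\begin{itemize}
\item In rings with $\gamma>r$, keep every point.
\item In rings with $r/2<\gamma\le r$, keep a uniformly random arc. Each point is kept with probability $\beta\ge A(\gamma)\ge A(r)$.
\item In rings with $\gamma\le r/2$, we have $\beta\ge A(r/2)\ge1/L$ by (iii), so all labels lie in $\{1,\dots,L\}$. Draw one label uniformly from this set, and keep the points with that label in all of these rings. Each point is kept with probability $1/L\ge A(r)$.
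\end{itemize}
A kept point of the first or second kind is at distance greater than $2r$ from every other kept point. Kept points of the third kind share a label. The kept set can therefore be decoded at radius $r$, which gives $A'(r)\ge A(r)$.
\end{proof}

\section{Discussion}

We close with a simple form of the booster, and with the limits of our results.

\paragraph{Practical implications.}
For one norm, the booster has a direct implementation. Choose $\rho$ with $a(\gamma-\rho)+a(\gamma+\rho)>1$, and run Algorithm~1 with the score $\chi_{\B_{\gamma-\rho}}+\chi_{\B_{\gamma+\rho}}-1$. At a test point $z$, let $h_t$ vote only if it is constant on the $\rho$-ball around $z$.

Suppose that $\|z-x\|\le\gamma$. A predictor that is correct on $(x,y)$ at radius $\gamma+\rho$ votes for $y$, and one that is correct at radius $\gamma-\rho$ does not vote against $y$. The vote is therefore correct whenever $s(x,y)>0$. The choice $\rho=0$ gives the ordinary majority vote, and $\rho=\gamma$ gives a vote among the selective classifiers of \citet{BMSZ22}.

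\paragraph{Computation.}
Our bounds count samples and calls to the learner. Computing scores and evaluating the final predictor require reasoning about whole perturbation sets, as the cascade of \citet{BMSZ22} does. We make no claim of polynomial running time.

\paragraph{General targets.}
Theorem~\ref{thm:boost} allows any source guarantee, but its target must be commuting. For other binary targets, Theorem~\ref{thm:necessity} gives a necessary condition and Lemma~\ref{lem:expand} gives a sufficient one. We do not have an exact criterion.

\paragraph{Many labels.}
For a general curve with $a(2\gamma)>0$, Theorem~\ref{thm:curve} determines $1/\Boost_\gamma(a)$ only to within an additive error of one. Our multiclass lower bounds also use the geometry of $\ell_\infty$. Whether Euclidean perturbations allow more boosting below $1/2$ remains open.

\begin{thebibliography}{99}

\bibitem[Abernethy et~al.(2021)]{AAK21}
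J.~Abernethy, P.~Awasthi, and S.~Kale. A multiclass boosting framework for achieving fast and provable adversarial robustness. arXiv:2103.01276, 2021.

\bibitem[Barak et~al.(2009)]{BHK09}
B.~Barak, M.~Hardt, and S.~Kale. The uniform hardcore lemma via approximate Bregman projections. In \emph{SODA}, 2009.

\bibitem[Bhagoji et~al.(2019)]{BCM19}
A.~N. Bhagoji, D.~Cullina, and P.~Mittal. Lower bounds on adversarial robustness from optimal transport. In \emph{NeurIPS}, 2019.

\bibitem[Blum et~al.(2022)Blum, Montasser, Shakhnarovich, and Zhang]{BMSZ22}
A.~Blum, O.~Montasser, G.~Shakhnarovich, and H.~Zhang. Boosting barely robust learners: A new perspective on adversarial robustness. arXiv:2202.05920, 2022.

\bibitem[Bressan et~al.(2024)]{BBC24}
M.~Bressan, N.~Brukhim, N.~Cesa-Bianchi, E.~Esposito, Y.~Mansour, S.~Moran, and M.~Thiessen. Of dice and games: A theory of generalized boosting. arXiv:2412.08012, 2024.

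\bibitem[Brown et~al.(1996)]{BNR96}
J.~I. Brown, R.~J. Nowakowski, and D.~Rall. The ultimate categorical independence ratio of a graph. \emph{SIAM J. Discrete Math.}, 1996.

\bibitem[Brukhim et~al.(2023)]{BDMM23}
N.~Brukhim, A.~Daniely, Y.~Mansour, and S.~Moran. Multiclass boosting: Simple and intuitive weak learning criteria. In \emph{NeurIPS}, 2023.

\bibitem[Feldman(2010)]{Fel10}
V.~Feldman. Distribution-specific agnostic boosting. In \emph{Innovations in Computer Science}, 2010.

\bibitem[Hanneke and Shaeiri(2026)]{HS26}
S.~Hanneke and A.~Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

\bibitem[Holenstein(2005)]{Hol05}
T.~Holenstein. Key agreement from weak bit agreement. In \emph{STOC}, 2005.

\bibitem[Katona(1972)]{Kat72}
G.~O.~H. Katona. A simple proof of the Erd\H{o}s--Chao Ko--Rado theorem. \emph{J. Combin. Theory Ser. B}, 1972.

\bibitem[K\"orner et~al.(2005)]{KPS05}
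J.~K\"orner, C.~Pilotto, and G.~Simonyi. Local chromatic number and Sperner capacity. \emph{J. Combin. Theory Ser. B}, 2005.

\bibitem[Littlestone and Warmuth(1986)]{LW86}
N.~Littlestone and M.~Warmuth. Relating data compression and learnability. Manuscript, 1986.

\bibitem[Montasser(2026)]{Mon26}
O.~Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

\bibitem[Montasser et~al.(2019)]{MHS19}
O.~Montasser, S.~Hanneke, and N.~Srebro. VC classes are adversarially robustly learnable, but only improperly. In \emph{COLT}, 2019.

\bibitem[Montasser et~al.(2022)]{MHS22}
O.~Montasser, S.~Hanneke, and N.~Srebro. Adversarially robust learning: A generic minimax optimal learner and characterization. arXiv:2209.07369, 2022.

\bibitem[T\'oth(2014)]{Tot14}
\'A.~T\'oth. On the ultimate categorical independence ratio. \emph{J. Combin. Theory Ser. B}, 2014.

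\bibitem[Tram\`er(2022)]{Tra22}
F.~Tram\`er. Detecting adversarial examples is (nearly) as hard as classifying them. In \emph{ICML}, 2022.

\bibitem[Tram\`er and Boneh(2019)]{TB19}
F.~Tram\`er and D.~Boneh. Adversarial training and robustness for multiple perturbations. In \emph{NeurIPS}, 2019.

\bibitem[Tsipras et~al.(2019)]{TSE19}
D.~Tsipras, S.~Santurkar, L.~Engstrom, A.~Turner, and A.~Madry. Robustness may be at odds with accuracy. In \emph{ICLR}, 2019.

\bibitem[Vince(1988)]{Vin88}
A.~Vince. Star chromatic number. \emph{J. Graph Theory}, 1988.

\bibitem[Zhang et~al.(2022)]{ZZC22}
D.~Zhang, H.~Zhang, A.~Courville, Y.~Bengio, P.~Ravikumar, and A.~S. Suggala. Building robust ensembles via margin boosting. arXiv:2206.03362, 2022.

\end{thebibliography}

\appendix
\section{Proofs of the Auxiliary Lemmas for Theorem~\ref{thm:boost}}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
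Let $\lambda=\Delta/2$, and let $P$ be $\kappa$-smooth. The Pythagorean inequality for relative entropy gives $\KL(P\|P_{t+1})\le\KL(P\|\tilde P_{t+1})$. Together with Hoeffding's lemma, this yields
\begin{align*}
\KL(P\|P_{t+1})-\KL(P\|P_t)
&\le\lambda u(h_t,P)+\ln\E_{e\sim P_t}\exp(-\lambda u(h_t,e))\\
&\le\lambda\big(u(h_t,P)-u(h_t,P_t)\big)+\lambda^2/2.
\end{align*}
Summing over $t$ and using $\KL(P\|P_1)\le\ln(1/\kappa)$, we obtain
\[
\E_Ps\ \ge\ \frac1T\sum_tu(h_t,P_t)-\frac\Delta4-\frac{2\ln(1/\kappa)}{\Delta T}\ \ge\ \frac1T\sum_tu(h_t,P_t)-\frac{5\Delta}{16}.
\]
Each term $u(h_t,P_t)$ lies in $[-1,1]$ and has conditional mean at least $\Delta$ given the earlier rounds. By the Azuma--Hoeffding inequality, their average is at least $3\Delta/4$, except with probability $\exp(-T\Delta^2/32)\le\delta$. This event does not depend on $P$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:engine}]
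Let $\eps'=\eps/3$, so that $\kappa=\eps'/4$, and let $T=\lceil32\Delta^{-2}\ln(1/(\kappa\eps'))\rceil$. Almost surely, every distribution on $S$ is admissible. So the conclusion of Lemma~\ref{lem:smooth} holds with probability at least $1-\eps'$. It implies that fewer than $\kappa n$ entries have $s\le0$, since otherwise the uniform distribution on those entries would be $\kappa$-smooth.

We pass to $D$ by sample compression \citep{LW86}. Fix the internal randomness of the $T$ calls. The function $s$ is then determined by the entries at a sequence of $mT$ indices. Fix one of the $n^{mT}$ possible sequences, and assume that $n\ge2mT$. At least $n/2$ other entries are independent of the corresponding function $s$. If $D(s\le0)>\eps'$, a Chernoff bound shows that fewer than $\eps'n/4$ of these entries have $s\le0$ with probability at most $\exp(-\eps'n/16)$.

For a suitable $n=O\big(\frac{mT}\eps\log\frac{2mT}\eps\big)$, we have $n^{mT}\exp(-\eps'n/16)\le\eps'$. Thus $D(s\le0)\le\eps'$ with probability at least $1-2\eps'$, and $\E D(s\le0)\le3\eps'=\eps$.
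\end{proof}

\end{document}
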